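# Discovering a bisimulation representation costs the cube of using it

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator calls are needed to discover the bisimulation partition of a Markov Decision Process (MDP) whose states cannot be enumerated. Suppose that someone who already knows the reduced model can tell any two classes apart with $T$ calls. We give an iterative refinement algorithm which starts only from $m$ unlabelled states that meet every class, and finds the partition with $\mathrm{poly}(m,|A|)\cdot\tilde O(T^3)$ calls. It also returns a classifier for unseen states, from which the bisimulation metric and the optimal value function can be estimated. The bound does not involve the number of states, and no class of features or policies is supplied. We then prove that the exponent 3 is optimal, even for algorithms that branch and adapt arbitrarily. The proof rests on a new inequality for the rate at which adaptive tests extract information from a mixture of states.

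## Introduction

Bisimulation groups together the states of an MDP that behave identically (Larsen and Skou 1991; Givan, Dean, and Greig 2003), and bisimulation metrics measure how far apart the groups are (Ferns, Panangaden, and Precup 2004). Ruan et al. (2015) compute both by refining a sequence of partitions. They argue from experiments that the cost is governed by the intrinsic complexity of the model, much more than by its number of states, and they ask for better rules for choosing the next refinement. Their algorithms still inspect every state. The guarantees for methods based on sampling or on optimal transport also grow with the state space (Ferns et al. 2006; Calo et al. 2024; 2025).

In this paper we ask what discovery costs when the state space is accessible only through a simulator. Even using a representation then has a price, since the class of a new state must be found by experiment. Let $T$ be the number of calls needed to tell two classes apart when the reduced model is known. This is an intrinsic quantity, and no classifier can be cheaper. It is not clear that $T$ also controls discovery. If partition refinement is run on samples, each new split is evaluated by classifying many successors with the earlier splits, so costs multiply from one split to the next.

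Our first contribution is a refinement rule that avoids this growth. It maintains the set of small models consistent with past measurements, and investigates a short test on which two of them disagree. Its cost is $\tilde O(T^3)$ times a polynomial in the numbers of sample states and actions.

Our second and main contribution is a matching lower bound: no algorithm achieves $\mathrm{poly}(m,|A|)\,T^{3-\epsilon}$. The upper bound pays for $T^2$ repetitions of a test of length $T$, in order to measure effects of size $1/T$. We construct MDPs with few classes in which such effects add up along one hidden action sequence, while no experiment that misses this sequence can amplify them.

The closest earlier results are the following.

- Larsen and Skou (1991) characterize bisimulation by tests that may copy states, but do not bound the cost of finding good tests.
- Angluin (1981) identifies deterministic automata from queries and a representative of each state. Our problem is a stochastic version of hers.
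- Krishnamurthy, Li, and Sekhari (2025) learn Block MDPs from a simulator and a covering distribution, with cost polynomial in the logarithm of the size of a given policy class. We borrow from them the ideas of building a model on the sample and of decoding by a tournament.
- Hidden-state models can be learned from conditional samples (Kakade et al. 2023; Liu and Moitra 2025), or when hidden states are revealed afterwards (Lee et al. 2023).

To our knowledge, no tight relation between discovering and using a representation was known. We count simulator calls throughout. Our algorithm does not run in polynomial time, and we show that none does unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## Markov Decision Processes

We consider an MDP $M=(S,A,P,R)$ with a finite but arbitrarily large state space. Action $a$ in state $s$ earns $R^a_s\in[0,1]$ and leads to a state drawn from $P^a_s$. For a discount factor $\gamma\in[0,1)$, the optimal value function satisfies $V^*(s)=\max_a(R^a_s+\gamma P^a_s\cdot V^*)$. The notation $\tilde O$ hides logarithmic factors in all parameters.

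### Simulators and tests

An algorithm holds states through *handles*. A handle shows the *label* $(R^a_s)_{a\in A}$ of its state and nothing else. A *call* takes a handle to $s$ and an action $a$, and returns a new handle to an independent draw from $P^a_s$. Handles can be reused, so an experiment grows a tree.

A **$T$-call test** $t$ starts from one handle, makes at most $T$ adaptive calls, and accepts or rejects. Tests are deterministic unless stated otherwise. The *transcript* is the sequence of labels seen. We write $t_M(s)$ for the probability of acceptance from $s$.

## Bisimulation relations and metrics

Bisimilarity $\sim$ is the coarsest equivalence under which related states have equal labels and, for every action, equal probabilities of entering each class. Let $k$ be the number of classes. The bisimulation metric $d^*$ is the fixed point of the $\gamma$-contraction

$$F(d)(s,s')=\max_a\big(|R^a_s-R^a_{s'}|+\gamma\,\mathcal T_d(P^a_s,P^a_{s'})\big),$$

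where $\mathcal T_d(\mu,\nu)$ is the least expected value of $d$ under a coupling of $\mu$ and $\nu$. It agrees with the metric of the $k$-state quotient (Ferns, Panangaden, and Precup 2004; Ruan et al. 2015).

The law of a transcript depends only on the class of the starting state. The **testing cost** of $M$ is the least $T$ such that every pair $s\not\sim s'$ has a $T$-call test with $|t_M(s)-t_M(s')|\ge 1/2$.

Any classifier that names the class of each state with probability at least $3/4$ needs this many calls in the worst case, even if it knows $M$. Indeed, accepting when it names the class of $s$ separates $s$ from $s'$ by $1/2$, and its coins can be fixed by averaging.

A **covering sample** $X$ is a list of $m$ handles that meets every class, with no indication of which are bisimilar. If a distribution gives each class mass at least $p$, then $\lceil p^{-1}\ln(k/\delta)\rceil$ draws form a covering sample with probability $1-\delta$. Some such input is necessary. A deterministic combination lock has testing cost at most $k$, yet exploring it from its initial state takes $2^{\Omega(k)}$ calls (Angluin 1981).

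## Iterative refinement algorithm

A *model* $Q$ is an MDP on $X$ with the observed labels and arbitrary transition rows $Q^a_y$. Let $Q_*$ be the model that sends the true probability of each class to one fixed member of that class in $X$. Then $t_{Q_*}(x)=t_M(x)$ for all tests. Also $(Q_*)^a_y\cdot g=P^a_y\cdot g$ for every function $g$ that is constant on classes.

Since the states of a model are real handles, a test can be started in the model and finished in the simulator. Pad $t$ to exactly $T$ calls. Given $Q$, $t$ and $x\in X$, let $g_{y,a}(s)$ be the acceptance probability of Algorithm 1. This procedure is a randomized test of $s$, so $g_{y,a}$ is constant on classes. Both $g_{y,a}(z)$ for $z\in X$ and $P^a_y\cdot g_{y,a}$ are means of bits that cost at most $T$ calls each.

> **Algorithm 1** Splicing a handle $s$ at $(y,a)$
>
> 1. Draw $i$ uniformly from $\{1,\dots,T\}$.
> 2. Run $t$ from $x$, answering its first $i-1$ calls with handles from $X$ drawn according to $Q$.
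> 3. If the $i$th call is not $(y,a)$, reject. Otherwise answer it with $s$.
> 4. Answer the remaining calls with the simulator, and return the verdict of $t$.

Given $\varepsilon\in(0,1)$, let $J$ be the least positive integer with $2^J>\big(1+(12JTm|A|/\varepsilon)^2\big)^m$, and put $\tau=\varepsilon/(12Tm|A|\sqrt J)$. Then $J=O(m\log(2Tm|A|/\varepsilon))$.

> **Algorithm 2** Refinement by disagreement
>
> Let $\mathcal V$ be the set of all models.
>
> **While** $t_Q(x)-t_{Q'}(x)>\varepsilon$ for some $Q,Q'\in\mathcal V$, $x\in X$ and $T$-call test $t$, do the following for each of $Q,Q'$ and each $(y,a)$:
>
> 1. Estimate the vector $(g_{y,a}(z))_{z\in X}$ by $\hat g$, and $P^a_y\cdot g_{y,a}$ by $\hat v$, each entry to accuracy $\tau$.
> 2. Keep only the models $\tilde Q\in\mathcal V$ with $|\tilde Q^a_y\cdot\hat g-\hat v|\le2\tau$.
>
> Stop after at most $m|A|J$ rounds, and return any member of $\mathcal V$.

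Checking the loop condition requires no calls. It is decidable, because there are finitely many tests and $t_Q(x)$ is a polynomial in $Q$.

**Theorem 1.** *Given a covering sample, Algorithm 2 makes $\tilde O(m^7|A|^4T^3/\varepsilon^2)$ calls. With probability $1-\delta$, its output $Q$ satisfies $|t_Q(x)-t_M(x)|\le\varepsilon$ for every $x\in X$ and every $T$-call test $t$.*

*Proof.* We combine a telescoping sum, as in the simulation lemma (Kearns and Singh 2002), with the determinant argument for linear eluder dimension (Russo and Van Roy 2013).

There are at most $2m^2(m+1)|A|^2J$ estimates. By Hoeffding's inequality, $\tilde O(\tau^{-2})$ runs each make all of them accurate with probability $1-\delta$. This gives the stated number of calls. Assume that all estimates are accurate. Then $Q_*$ is never removed, so it suffices to show that the loop condition fails before the cap is reached.

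Let $H_i$ be the probability of acceptance when $Q$ answers the first $i$ calls and the simulator answers the rest. The experiments defining $H_{i-1}$ and $H_i$ differ only in the $i$th answer. Summing $H_{i-1}-H_i$ over $i$ gives

$$t_M(x)-t_Q(x)=T\sum_{y,a}\big((Q_*)^a_y-Q^a_y\big)\cdot g_{y,a}.$$

In each round one of the two models, say $Q$, has error above $\varepsilon/2$. So for some $(y,a)$, the vector $\Delta=(Q_*)^a_y-Q^a_y$ satisfies $|\Delta\cdot g_{y,a}|>6\sqrt J\tau$. Since $\|\Delta\|_1\le2$, we get $|\Delta\cdot\hat g|\ge4\sqrt J\tau$. Charge $\hat g$ to $(y,a)$.

Suppose that fewer than $J$ vectors $\hat g_i$ were charged to $(y,a)$ in earlier rounds, and let $\Sigma=\tau^2I+\sum_i\hat g_i\hat g_i^\top$. Both $Q$ and $Q_*$ survived those rounds, so $|\Delta\cdot\hat g_i|\le4\tau$. Hence $\Delta^\top\Sigma\Delta\le2\tau^2+16(J-1)\tau^2\le16J\tau^2$. By Cauchy–Schwarz, $\hat g^\top\Sigma^{-1}\hat g\ge1$, so adding $\hat g\hat g^\top$ at least doubles $\det\Sigma$.

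After $J$ charges, the trace of $\Sigma$ is at most $m(\tau^2+J)$. We would then have $2^J\le(1+J/\tau^2)^m$, contrary to the choice of $J$. So there are fewer than $m|A|J$ rounds. $\square$

### Metric and value function approximation

**Theorem 2.** *Suppose the testing cost of $M$ is at most $T$. From a covering sample, $\tilde O(m^7|A|^4T^3)$ calls yield, with probability $1-\delta$:*

- *the exact bisimulation partition of $X$;*
- *a classifier which, for any $s\in S$ and $\zeta\in(0,1/2)$, finds the class of $s$ with probability $1-\zeta$ using $O(kT\log(k/\zeta))$ calls.*

*A further $\tilde O\big(k^3|A|T/((1-\gamma)^2\varepsilon^2)\big)$ calls give $d^*$ and $V^*$ on all classes to within $\varepsilon/(1-\gamma)$, with probability $1-\delta$.*

*Proof.* Apply Theorem 1 with accuracy $0.1$. In the resulting model, no $T$-call test separates bisimilar sample states by more than $0.2$, while every other pair is separated by at least $0.3$. This identifies the partition.

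Choose one representative per class. For each pair, keep a test with gap at least $0.3$ in the model. The two true acceptance probabilities lie on opposite sides of the model's midpoint, each by at least $0.05$. To classify $s$, run a knockout tournament of $k-1$ matches, deciding each by $O(\log(k/\zeta))$ runs of its test. With probability $1-\zeta$, the true class wins every match it plays.

Now draw and classify $\tilde O(k/\eta^2)$ successors of each representative under each action. This estimates all rows of the quotient within $\eta$ in total variation. Distances and values lie in $[0,1/(1-\gamma)]$, so the metric operator and the Bellman operator change by at most $2\eta/(1-\gamma)$. Their fixed points change by at most $2\eta/(1-\gamma)^2$. Take $\eta=\varepsilon(1-\gamma)/2$. $\square$

## Optimality of the cubic cost

**Theorem 3.** *Fix an integer $r\ge1$. For infinitely many $T$ there is a family of MDPs with covering samples, with testing cost at most $T$ and with $m,|A|\le T^{1/r}$, such that the following holds. Any algorithm that finds the bisimulation partition of the sample with probability $2/3$ on every member makes*

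$$\Omega\big(T^3/\log^{4r+3}T\big)$$

*calls in the worst case. The same bound holds for estimating $d^*$ on the sample within $0.05/(1-\gamma)$, for a discount factor with $1/(1-\gamma)=\Theta(T)$.*

The implied constants depend only on $r$. Since $r$ is arbitrary, no bound of the form $(m|A|)^CT^{3-\epsilon}$ is possible. The rest of this section proves the theorem.

### A clock with few states

We need a process that changes visibly after about $T$ steps, but in which a delay of one step is almost invisible. A plain counter would need $T$ states. We use levels that advance more and more slowly, in the spirit of approximate counting (Morris 1978), and we switch each level on gradually.

Let $c\ge1$ be the absolute constant of Lemma 2 below. For a large integer $b$, set

$$L=6r\ln b,\qquad\lambda=L/b,\qquad D=\lceil4cLb\rceil,\qquad q_j=D^{-j},\qquad\theta=D^{-r}.$$

We take $b$ large enough that $10c\lambda\le1$ and $3\le D\le b^2$.

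The *positions* of the clock are the pairs $(j,z)$ with $0\le j<r$ and $1\le z\le b$, together with $\top=(r,1)$. We also write $(j+1,0)$ for $(j,b)$, and we put $u=(0,1)$ and $v=(0,2)$. All positions have reward $0$. There are also two absorbing *sinks*, with rewards $1/2$ and $1$. The actions are as follows.

- **tick.** From $(j,z)$, jump to $(j+1,1)$ with probability $h_{j,z}=q_{j+1}e^{-\lambda(b-z)}$. Otherwise move to $(j,\min(z+\xi,b))$, where $\xi$ is an independent Bernoulli$(q_j)$ bit. The position $\top$ does not move.
- **probe$_p$**, one action for each position $p$. Move to $u$ from $p$, and to $v$ from every other position.
- **read.** With probability $1-\theta$, stay. Otherwise enter a sink. The sink with reward $1$ is chosen with probability $1/3$ from $\top$, and with probability $2/3$ from any other position.

A read that stays only duplicates a handle, and we identify a handle with its duplicates.

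### Information rates

For a distribution $\mu$ on positions, let $\mu^t$ be the law of the transcript of $t$ when its starting position is drawn from $\mu$. Let $N$ be the number of calls made. Define the **information rate** $I_n(\mu\|\nu)$ as the least $\rho\ge0$ such that

$$\mathrm{KL}(\mu^t\|\nu^t)\le\rho\,\mathbb E_\mu N\quad\text{for every $n$-call test }t.$$

We identify a position with its point mass, and write $\mathrm{kl}$ for the divergence between Bernoulli laws.

**Lemma 1.**

1. *Each call multiplies the likelihood ratio between two starting distributions by a factor in $[1/2,2]$. Moreover $I_n\le\theta$.*
2. *For probability weights $w_i$,*
$$I_n\Big(\sum w_i\mu_i\Big\|\sum w_i\nu_i\Big)\le\max_iI_n(\mu_i\|\nu_i),\qquad I_n\Big(\mu\Big\|\sum w_i\nu_i\Big)\le\sum w_iI_n(\mu\|\nu_i).$$
3. *Consider two environments in which certain handles, called roots, are freshly drawn from $\mu_i$ and $\nu_i$ respectively. The pair $(\mu_i,\nu_i)$ is determined by the transcript so far and satisfies $I_n(\mu_i\|\nu_i)\le\rho$. The trees below the roots follow the clock independently, and all other answers have the same conditional law in both environments. If a procedure makes at most $n$ calls in each tree, the divergence between its transcripts is at most $\rho$ times its expected number of calls in the first environment.*
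4. *If $p,p'\ne\top$, then $I_{n+1}(p\|p')\le\max_{a\ne\mathrm{read}}I_n(P^a_p\|P^a_{p'})$.*

*Proof.* (1) Given the transcript so far, the next label is determined unless the call reads a position. In that case its law is $(1-\theta,\theta s,\theta(1-s))$ for some $s\in[1/3,2/3]$, under any starting distribution. This gives the factor. The chain rule gives $I_n\le\theta\,\mathrm{kl}(\frac13\|\frac23)\le\theta$.

(2) The divergence is jointly convex, and $\mathbb E_\mu N$ is linear in $\mu$.

(3) The log-likelihood ratio is a sum with one term per tree. In the first environment, fix all randomness outside the $i$th tree. Then $(\mu_i,\nu_i)$ is fixed, and the calls inside that tree form a deterministic test. The conditional expectation of the $i$th term is the divergence of this test, which is at most $\rho$ times the expected number of calls in the tree. Take expectations and sum over $i$.

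(4) Reads at the initial handle have the same law from $p$ and $p'$. Apply (3), taking as roots the results of the other calls at that handle. $\square$

Convexity does not allow mixture weights to change. The next lemma does, and shows that a small change costs nothing in rate. This matters because any multiplicative loss would compound along the paths of a deep test.

**Lemma 2.** *There is an absolute constant $c\ge1$ with the following property. Let $0<h,h'<1$, and let*

$$\mu=(1-h)\alpha+h\beta,\qquad\nu=(1-h')\alpha'+h'\beta.$$

*Suppose that $I_n(\alpha\|\alpha')\le\rho\le\sigma$, and that some $\omega$ satisfies $I_n(\omega\|\alpha)\le\sigma$ and $I_n(\omega\|\beta)\le\sigma$. Put $K=\mathrm{kl}(h\|h')$, $\eta=|h-h'|$ and $\Gamma=c\,(K\sigma+\eta\sqrt{\rho\sigma})$. Then*

$$I_n(\mu\|\nu)\le\rho+\max(0,\Gamma-h\rho).$$

*Proof.* Fix an $n$-call test $t$. A quotient such as $\beta/\alpha$ denotes the likelihood ratio of the transcript so far, and $\lesssim$ hides absolute constants.

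Let $t^\circ$ be $t$ stopped as soon as $\beta/\alpha$ or $\alpha'/\alpha$ leaves $(1/2,3/2)$. Let $\mathcal E$ be the event that this happens, and let $N^\circ$ be the number of calls of $t^\circ$. At the end of $t^\circ$, set

$$Y=\beta/\alpha-1,\qquad Y'=\alpha'/\alpha-1,\qquad U=|Y|+|Y'|.$$

Both ratios lie in $[1/4,3]$ by Lemma 1(1). Also $\mathbb E_\alpha Y=\mathbb E_\alpha Y'=0$, and $2U\ge1$ on $\mathcal E$.

*Second moments.* For $B\ge0$ and $-1<y\le B$ we have $y-\ln(1+y)\ge y^2/(2+2B)$. Since $\mathbb E_\alpha[Y'-\ln(1+Y')]$ is the divergence of $t^\circ$ between $\alpha$ and $\alpha'$,

$$\mathbb E_\alpha Y'^2\lesssim\rho\,\mathbb E_\alpha N^\circ.\tag{1}$$

Now stop $t^\circ$ also when $\omega/\alpha$ leaves $(1/2,2)$. At the end of this shorter test, set $Z=\alpha/\omega-1$ and $Z'=\beta/\omega-1$. On its transcripts, the laws under $\alpha$, $\beta$ and $\omega$ are within constant factors of one another. The same inequality therefore gives $\mathbb E_\alpha(Z^2+Z'^2)\lesssim\sigma\mathbb E_\alpha N^\circ$.

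If the extra stop does not occur, then $Y=(Z'-Z)/(1+Z)$. If it does, then $|Z|\ge1/2$ and $|Y|\le2$. In both cases $|Y|\le4(|Z|+|Z'|)$. Together with (1) and $\rho\le\sigma$, this gives

$$\mathbb E_\alpha U^2\lesssim\sigma\,\mathbb E_\alpha N^\circ.\tag{2}$$

*The chain rule.* Let $\iota\in\{0,1\}$ indicate that the component $\beta$ was drawn. Let $\pi$ and $\pi'$ be the posterior probabilities of $\iota=1$ under $\mu$ and $\nu$, given the whole transcript of $t$. Expanding the divergence of the pair ($\iota$, transcript) in both orders yields

$$\mathrm{KL}(\mu^t\|\nu^t)=(1-h)\,\mathrm{KL}(\alpha^t\|\alpha'^t)+\Xi,\qquad\Xi=K-\mathbb E_\mu\mathrm{kl}(\pi\|\pi').\tag{3}$$

Put $f_1=\ln\frac h{h'}$ and $f_0=\ln\frac{1-h}{1-h'}$, so that $K=\mathbb E_\mu f_\iota$. The variational inequality for the divergence states that

$$\mathrm{kl}(\pi\|\pi')\ge\pi f_1+(1-\pi)f_0-\ln G,\qquad G=\pi'e^{f_1}+(1-\pi')e^{f_0}.$$

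We use this bound on $\mathcal E^c$, and $\mathrm{kl}\ge0$ on $\mathcal E$. Since $\ln G\le G-1$,

$$\Xi\le\mathbb E_\mu[f_\iota;\mathcal E]+\mathbb E_\mu[G-1;\mathcal E^c].$$

The first term equals $K\Pr_\alpha(\mathcal E)+hf_1\mathbb E_\alpha[Y;\mathcal E]$.

On $\mathcal E^c$ the tests $t$ and $t^\circ$ coincide. There $\mu/\alpha=1+hY$ and $\nu/\alpha=1+h'Y+(1-h')Y'>1/2$. It follows that

$$G-1=\frac{(h-h')(Y-Y')}{\nu/\alpha},\qquad\Big|\frac\mu\nu-1\Big|\le2(\eta|Y|+|Y'|).$$

The second term is thus $(h-h')\mathbb E_\alpha[(Y-Y')\mu/\nu;\mathcal E^c]$. As $Y-Y'$ has mean zero under $\alpha$, it is at most

$$-(h-h')\mathbb E_\alpha[Y-Y';\mathcal E]+2\eta\,\mathbb E_\alpha[U(\eta|Y|+|Y'|);\mathcal E^c].$$

When the two terms are added, the coefficient of $\mathbb E_\alpha[Y;\mathcal E]$ is $hf_1-h+h'$. This lies in $[0,K]$, because it and $(1-h)f_0+h-h'$ are nonnegative and sum to $K$. Using $2U\ge1$ on $\mathcal E$, and Pinsker's inequality $2\eta^2\le K$, we obtain

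$$\Xi\le(4K+2K+2\eta^2)\,\mathbb E_\alpha U^2+2\eta\,\mathbb E_\alpha[U|Y'|]\le7K\,\mathbb E_\alpha U^2+2\eta\,\mathbb E_\alpha[U|Y'|].$$

*Charging the excess.* By (1), (2) and Cauchy–Schwarz, $\Xi\lesssim(K\sigma+\eta\sqrt{\rho\sigma})\,\mathbb E_\alpha N^\circ$. Since $\beta/\alpha\ge1/4$ at the end of $t^\circ$, we have $\mathbb E_\alpha N^\circ\le4\mathbb E_\beta N^\circ$. So for a suitable $c$, we get $\Xi\le\Gamma\bar N$, where $\bar N=\min(\mathbb E_\alpha N,\mathbb E_\beta N)$. Then (3) gives

$$\mathrm{KL}(\mu^t\|\nu^t)\le\rho\,(\mathbb E_\mu N-h\,\mathbb E_\beta N)+\Gamma\bar N\le\rho\,\mathbb E_\mu N+(\Gamma-h\rho)\bar N.$$

The claim follows because $\bar N\le\mathbb E_\mu N$. $\square$

We can now show that each level of the clock divides the information rate by nearly $b^2$. Set

$$\rho_j=\theta\,(10c\lambda)^{2(r-j)}\qquad(0\le j\le r),$$

so that $\rho_0\le\dots\le\rho_r=\theta$. Since $10c\lambda\ge1/b$ and $\theta\ge b^{-2r}$,

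$$\theta e^{-L}=\theta b^{-6r}\le\rho_0^2.\tag{4}$$

**Lemma 3.** *For every $n\le1/\rho_0$:*

- *(a) the rate $I_n$ between $(j,z)$ and $(j,z+1)$, in either order, is at most $\rho_j$, for $0\le j<r$ and $1\le z<b$;*
- *(b) $I_n((j,b)\|(j,z))\le(2-z/b)\rho_{j+1}$, for $0\le j<r$ and $1\le z\le b$;*
- *(c) $I_n((j,0)\|(j,1))\le\rho_j+n\rho_0^2\le2\rho_j$, for $1\le j\le r$.*

*In particular, $I_n(u\|v)\le\rho_0$.*

*Proof.* We use induction on $n$, starting from $I_0=0$. Assume all three claims for $n$. Claim (b) with $z=b$ is trivial, and (c) with $j=r$ follows from Lemma 1(1).

In the other cases neither position is $\top$. By Lemma 1(4), it suffices to bound $I_n$ after one probe or one tick. A probe gives two positions in $\{u,v\}$, whose rate is at most $\rho_0$ by (a). This is at most each of the claimed bounds, so only the tick remains.

(a) Use the same bit $\xi$ for both positions. By Lemma 1(2), we may fix its value. The two laws then have the form in Lemma 2, where $\beta=(j+1,1)$, the positions $\alpha,\alpha'$ are equal or adjacent in level $j$, and $h'/h=e^{\pm\lambda}$.

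Take $\rho=\rho_j$, $\omega=(j,b)$ and $\sigma=2\rho_{j+1}$. The hypotheses hold by (a), (b) and (c). As $\lambda\le1$ and $h,h'\le1/3$, we have $\eta\le2\lambda h$ and $K\le\eta^2/(h'(1-h'))\le18\lambda^2h$. Using $\rho_j=(10c\lambda)^2\rho_{j+1}$,

$$\Gamma\le ch\rho_j\Big(\frac{36}{100c^2}+\frac{2\sqrt2}{10c}\Big)\le h\rho_j.$$

So the rate is at most $\rho_j$.

(b) Fix the bit $\xi$ of $(j,z)$. Apply Lemma 2 with

$$\alpha=\omega=(j,b),\quad\alpha'=(j,z+\xi),\quad\beta=(j+1,1),\quad h=q_{j+1},\quad h'=h_{j,z},$$

and with $\rho=(2-(z+\xi)/b)\rho_{j+1}$ and $\sigma=2\rho_{j+1}$. Here $\eta\le h$ and $K\le h\ln(h/h')\le hL$. By the choice of $D$,

$$\Gamma\le4cLq_{j+1}\rho_{j+1}\le q_j\rho_{j+1}/b.$$

The first law does not depend on $\xi$, so the second inequality of Lemma 1(2) lets us average over $\xi$. As $\mathbb E\xi=q_j$, the rate is at most

$$\Big(2-\frac{z+q_j}b\Big)\rho_{j+1}+\frac{q_j}b\rho_{j+1}=\Big(2-\frac zb\Big)\rho_{j+1}.$$

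(c) A tick takes $(j,0)$ to $(j,\xi)$, where $\xi$ is Bernoulli$(q_j)$. It takes $(j,1)$ to $(j,1+\xi)$, except for a jump of probability $h_{j,1}\le e^{-L}$. By parts (1) and (2) of Lemma 1, the rate is at most

$$\max\big\{I_n((j,0)\|(j,1)),\ I_n((j,1)\|(j,2))\big\}+\theta e^{-L}.$$

By (4), this is at most $\rho_j+(n+1)\rho_0^2$. $\square$

### Hiding a cheap test

*Proof of Theorem 3.* Let $\ell=\lceil\log_2(1/\rho_0)\rceil$. For each password $w\in\{0,1\}^\ell$ we define an MDP $M_w$. Its states are the two sinks and the pairs $(p,i)$, where $p$ is a position and $i\in\{0,\dots,\ell,\bot\}$ is a register. The actions are as follows.

- Two **letters**, $0$ and $1$, leave $p$ unchanged. They raise $i$ by one if $i\in\{0,\dots,\ell-1\}$ and the letter is $w_{i+1}$. Otherwise they set $i=\bot$.
- The action **clear** sets $i=0$ and leaves $p$ unchanged.
- Probes and reads act as in the clock and do not change $i$.
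- A tick sets $i=0$ and moves $p$ as in the clock, with one exception: $(u,\ell)$ goes to $(u,0)$. We call such a tick *frozen*.

The sample lists every state in a fixed order. It ends with one more handle $x$, which is either $(u,0)$ or $(v,0)$.

*The testing cost is small.* From any position, the expected number of unfrozen ticks needed to reach $\top$ is at most $\sum_{j<r}(bD^j+D^{j+1})=O(D^r)$.

Consider the test that repeats "type $w$, then tick" $O(D^r)$ times. It keeps $(u,0)$ fixed. By Markov's inequality, it takes any $(p,0)$ with $p\ne u$ to $\top$ with probability at least $0.99$. Reading the last handle $O(D^r)$ times then decides whether it is at $\top$, with error at most $0.01$.

Every other pair of non-sink states reduces to this case.

- If $p\ne p'$, then probe$_p$ followed by clear takes $(p,i)$ and $(p',i')$ to $(u,0)$ and $(v,0)$.
- If $p=p'$ and $i\ne i'$, assume without loss of generality that $i\ne\bot$. Apply probe$_p$, type $w_{i+1}\cdots w_\ell$, and tick. Only the first state is frozen. The second leaves $u$, because $q_0=1$.

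Sinks are recognized by their labels. So no two states are bisimilar, and the testing cost is at most some $T=\Theta(\ell D^r)$. A correct partition of the sample must therefore identify $x$.

*Identifying $x$ is expensive.* Let $w$ and $x$ be uniform and independent. Consider an algorithm making at most $n\le1/(400\rho_0)$ calls, with its coins fixed. We compare three environments.

1. The true environment, given by $w$ and $x$.
2. The environment $\mathcal M'_{w,x}$. It follows the same rules, except that a tick can be frozen only if it is the first tick on a path from a sample handle other than $x$.
3. The environment $\mathcal O$, in which $x=(v,0)$ and no tick is frozen. Its transcripts do not depend on $w$ or on the true $x$.

Let $B_w$ be the event that the algorithm ticks at a handle whose path has $w$ as its last $\ell$ letters. The first two environments agree until $B_w$ occurs. In $\mathcal O$, the probability of $B_w$, averaged over $w$, is at most $n2^{-\ell}\le1/400$.

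Now apply Lemma 1(3) to $\mathcal M'_{w,x}$ and $\mathcal O$. The roots are $x$ and the results of first ticks on paths from the other sample handles. Before a first tick, a state that has not entered a sink is determined by $w$ and its path, and is the same in both environments. Below a root the register has no effect, so letters and clear only duplicate handles.

The two laws of a root are equal, or are $(u,v)$, or are $(u,P^{\rm tick}_u)$. Since $P^{\rm tick}_u$ puts all but $h_{0,1}\le e^{-L}$ of its mass on $v$, Lemmas 1 and 3 bound each rate by $\rho_0+\theta e^{-L}\le2\rho_0$.

The divergence between the transcripts is therefore at most $2\rho_0n\le1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. In $\mathcal O$ the output is independent of the true $x$. Hence the probability of identifying $x$ in the true environment is at most

$$\tfrac12+\tfrac1{400}+\tfrac1{20}<\tfrac23.$$

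*Sizes.* For fixed $r$ we have $\ell=\Theta(\log b)$ and $D=\Theta(b\log b)$, so $T=\Theta(b^r\log^{r+1}b)$. Both $m$ and $|A|$ are $O(b\log b)$, which is at most $T^{1/r}$ for large $b$. Finally,

$$1/\rho_0=\Theta(b^{3r}/\log^rb)=\Theta(T^3/\log^{4r+3}T).$$

*The metric.* By induction on its length, the value of a fixed action sequence is $1$-Lipschitz for $d^*$. Follow the repetitions of "type $w$, then tick" used above, and then read forever. A sink is reached in expected time $O(T)$. Its expected reward is $5/6$ from $(u,0)$ and at most $0.67$ from $(v,0)$.

If $1/(1-\gamma)$ is a large enough multiple of $T$, it follows that $d^*((u,0),(v,0))>0.1/(1-\gamma)$. An estimate within $0.05/(1-\gamma)$ then identifies $x$. $\square$

Revealing state names would not help. Replace each state by many bisimilar copies, send every transition to a uniformly chosen copy, and name all copies by a random bijection. With far more than $(n+m)^2$ copies per state, the names seen are, except with small probability, distinct and uninformative.

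## Running time

The search for a disagreement in Algorithm 2 is computationally expensive, and this cannot be avoided. The reduction below adapts the random-clause construction of Papadimitriou and Tsitsiklis (1987). Martens and Groote (2023) prove a related hardness result for minimal distinguishing formulas.

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm finds the bisimulation partition of a covering sample with probability $2/3$ in time $\mathrm{poly}(m,|A|,T)$ on all MDPs of testing cost at most $T$.*

*Proof.* Take a CNF formula of length $s$ with $C$ clauses. From a start state, the MDP plays $Cs$ rounds. Each round draws a hidden uniform clause and reads an assignment letter by letter. If the clause is violated, the process enters an absorbing dead state. Surviving all rounds leads to a goal state, the only one with nonzero reward.

For each state $p$ other than the dead one, add an action that sends $p$ to the start and all other states to the dead state. The sample lists all states, followed by a handle $x$ that is the start or the dead state with equal probability.

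If the formula is satisfiable, the testing cost has a known polynomial bound, so the algorithm identifies $x$ with probability $2/3$. Otherwise, every fixed action sequence ends at the goal from $x$ with probability at most $(1-1/C)^{Cs}\le e^{-s}$. Cut the algorithm off at its time bound. A union bound over the calls it makes when $x$ is dead shows that it succeeds with probability at most $1/2+o(1)$. Repeating the simulation decides satisfiability. $\square$

## Conclusion and future work

Given a simulator and a covering sample, the number of calls needed to discover a bisimulation representation is controlled by the number needed to use it, and the optimal exponent is exactly 3. This gives a precise form to the observation of Ruan et al. (2015) that intrinsic complexity matters more than the size of the state space. It also limits what any refinement heuristic can achieve.

We have not optimized the powers of $m$ and $|A|$. Our lower bound uses a number of classes that grows with $T$, so the exponent for a fixed number of classes remains open. It would also be useful to replace the exact covering sample by a net in the bisimulation metric, and to identify families of tests for which a disagreement can be found efficiently.
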